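\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{contribution}{Contribution}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\ptr}{p_{\mathrm{train}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{All's Well That Ends Exactly:\\ Polynomial Flow Policies Learn the Expert's Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

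\begin{document}
\maketitle

\begin{abstract}
Flow policies can outperform regression on high-precision tasks even when the expert is deterministic. Pan et al.\ attribute this to \emph{manifold adherence} and leave its mechanism open. We identify a mechanism, and the manifold, for policies that predict the clean action with a head that is polynomial in the noisy action and time, on top of arbitrary fixed observation features. Training minimizes the usual flow loss down to zero noise, which here is linear least squares.

The manifold is the zero set of the equations that the demonstrations satisfy exactly and that the model can express. We prove that the sampler converges \emph{exactly} onto this set, except with a probability bounded by the normalized flow loss minus the dimension of the set, times a constant. When the set is smooth at the expert's actions, we bound this probability by approximation errors and the sample size.

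As a consequence, every semialgebraic expert, continuous or not, is imitated exactly with high probability, provided the observations have a bounded density. For a fixed expert and density bound, a model size and sample size polynomial in the horizon reproduce the expert's trajectories, with no stability assumption. Least-squares regression on the same family of features can need exponentially many features, even with infinite data.
\end{abstract}

\section{Introduction}

Behavior cloning fits a map from observations to actions. A regression control policy (RCP) fits it by least squares. A generative control policy (GCP) learns to denoise the demonstrated actions and then iterates its denoiser. Pan et al.~\cite{pan} compared the two with the architecture held fixed. GCPs won mainly on tasks that need high precision, they still won with deterministic demonstrations, and their validation loss did not explain the gap. Their actions did stay closer to a manifold of expert actions. This effect needed both training noise and supervised iteration.

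Pan et al.\ ask why a squared loss on noised actions should produce such adherence, and show that ridge regularization in a linear model does not. They also ask whether iteration helps to represent the observation-to-action map when there is no multimodality, and give evidence that it does not.

\paragraph{The difficulty with deterministic experts.} If $a=f(o)$, the ideal denoiser ignores its noisy input and returns $f(o)$, as the ideal regressor does. The conditional law of the action is a point mass, so it does not single out any manifold of positive dimension. An explanation must therefore concern a trained model of finite capacity. We ask:
\begin{quote}
To \emph{which} manifold does a trained flow policy adhere, how closely, and what does this gain in closed loop?
\end{quote}

\paragraph{Equations are simpler than their solutions.} No polynomial equals the bang-bang controller $\sign(o)$, but its actions satisfy $a^2=1$. An expert's choice of orientation may be very complicated, but its quaternion has unit norm. Regression has to approximate the solution of such an equation. We show that a flow can learn the equation, together with a rough preconditioner, and solve it at inference time. A rough preconditioner affects whether the iteration converges. It does not affect which equation the limit satisfies.

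\subsection{Contributions}

Our results concern the polynomial, action-predicting heads of Section~\ref{sec:prelim}. The flow results use the full range of noise levels, and ``exact'' refers to the limit of the sampler. On a geometric time grid, $O(\log(1/\delta))$ steps come within $\delta$ of that limit.

\begin{contribution}[\textbf{The flow loss bounds the probability of any violation}, Section~\ref{sec:cert}]
Suppose that the head, at zero noise, fixes an algebraic set that is a $k$-dimensional manifold near the expert's action. Then its normalized loss is $k+\Delta$ with $\Delta\ge0$, and the sampler lands exactly on the set with probability $1-O(\Delta)$. On that event it puts no mass on any set of lower dimension.
\end{contribution}

\begin{contribution}[\textbf{The manifold is cut out by the expert's equations}, Section~\ref{sec:laws}]
We prove a finite-sample bound for arbitrary features and for every empirical minimizer, assuming that the zero set of the expert's expressible equations is smooth at the expert's actions. Approximation errors enter only through the \emph{probability} of missing this set. No regularizer, projection or knowledge of the equations is used.
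\end{contribution}

\begin{contribution}[\textbf{Exact imitation without stability}, Section~\ref{sec:control}]
For any fixed semialgebraic expert, under a density bound on its observations, $\mathrm{poly}(H)$ parameters and demonstrations reproduce its length-$H$ trajectories with high probability. In a one-dimensional example, least-squares regression needs polynomial features of degree $\Omega(2^H)$. We also show that the two-step policy of \cite{pan} competes with one Newton step on the expert's equations, even when these hold only approximately.
\end{contribution}

\paragraph{Takeaway.} In this model, limited capacity determines how \emph{often} a flow violates the expert's equations. For regression, it determines by how \emph{much}. The difference matters most when a task has little tolerance for error.

\section{Preliminaries}\label{sec:prelim}

Demonstrations are independent pairs $(o,a)\sim\ptr$ with $a\in\R^D$ and $|a|\le1$. We index the flow by the noise level $s\in[0,1]$, which is $1-t$ in the notation of \cite{pan}. The interpolant is $I_s=(1-s)a+sz$ with $z\sim\mathrm N(0,I)$.

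\paragraph{Heads and networks.} Fix integers $\ell\ge m\ge1$. A \emph{head} is a polynomial map $h(y,s)\in\R^D$ of degree at most $m$ in $y\in\R^D$ and total degree at most $\ell$. Let $\Phi$ be a finite-dimensional space of bounded measurable functions of $o$ that contains the constants, such as the span of a frozen encoder's outputs and a bias. A \emph{network} $h(o,y,s)$ is a head whose coefficients lie in $\Phi$. Networks form a linear space, whose dimension we call $p$. The matching RCP is the least-squares fit of $a$ in $\Phi^D$. We write $\Phi_N$ for the polynomials of degree at most $N$ in each coordinate of $o$.

\paragraph{Training.} The head predicts the action, so the velocity is $(h(y,s)-y)/s$, as in \cite{lihe}. The flow matching loss \cite{lipman} at one action is
\begin{equation}\label{eq:loss}
\cL(h,a)=\int_0^1\E_z\Big|\frac{h(I_s,s)-I_s}{s}-(a-z)\Big|^2ds
=\int_0^1\frac{\E_z|h(I_s,s)-a|^2}{s^2}\,ds .
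\end{equation}
This is finite exactly when $h(a,0)=a$, and it is then quadratic in $h$. Let $\hat h$ be any network minimizing $\sum_{i=1}^n\cL(h(o_i,\cdot,\cdot),a_i)$. Computing $\hat h$ is a linear least-squares problem with linear constraints. It is feasible because $h=y$ has finite loss.

\paragraph{Inference.} Fix any grid $1=s_0>s_1>\cdots\to0$ with $\gamma_j:=1-s_{j+1}/s_j\le1/3$, for example $s_j=(2/3)^j$. The Euler sampler is
\begin{equation}\label{eq:euler}
y_0=z,\qquad y_{j+1}=y_j+\gamma_j\big(h(y_j,s_j)-y_j\big).
\end{equation}
The flow policy outputs $y_\infty=\lim_jy_j$, or an arbitrary action if the limit does not exist.

Constants $c,C>0$ depend only on $m$ and $D$ and may change from line to line. In particular, they do not depend on $\ell$, $\Phi$, $\ptr$ or the grid.

\section{A small flow loss certifies exact adherence}\label{sec:cert}

Our first result concerns a single head, and it does not matter how that head was obtained. It therefore also applies when a deep encoder produces the coefficients.

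\begin{theorem}[Certificate]\label{thm:cert}
Let $h$ be a head, and let $V\subset\R^D$ be a real algebraic set with $h(y,0)=y$ for all $y\in V$. Suppose that $V$ contains a $k$-dimensional $C^1$ submanifold through a point $a$ with $|a|\le1$. Then
\[
\Delta:=\ell^2\cL(h,a)-k\ \ge\ 0 .
\]
If $\rho\ge1$ and $\Delta\le c\rho^{-2m}$, the following hold.
\begin{enumerate}
\item[(i)] For every $|z|\le\rho$ the sampler converges, and
\[
y_\infty\in V,\qquad |y_\infty-a|\le C\rho/\ell^2,\qquad |y_j-y_\infty|\le C\rho\sqrt{s_j}\quad\text{for all }j.
\]
If $k=0$, then $y_\infty=a$.
\item[(ii)] If $Z$ has $k$-dimensional Hausdorff measure zero, then $\{|z|\le\rho:y_\infty\in Z\}$ is Lebesgue null.
\item[(iii)] If $|y-a|\le1/(2\ell^2)$, then $\dist(h(y,0),V)\le C\sqrt\Delta\,\dist(y,V)$.
\end{enumerate}
For any value of $\Delta$, the sampler started at $z\sim\mathrm N(0,I)$ converges to a point of $V$ with probability at least $1-C\Delta$.
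\end{theorem}

No curvature bound on $V$ is assumed, and the head is not assumed to be close to the ideal denoiser. The proof is in Appendix~\ref{app:cert}.

\paragraph{The role of noise.} Since $h(\cdot,0)$ fixes $V$, it must pass small tangential noise through unchanged. A head of degree $\ell$ can confine this cost to noise levels of order $\ell^{-2}$, and no further. This accounts for the term $k$. Normal noise can be removed, and failing to remove it is charged to $\Delta$. A small $\Delta$ therefore forces the Jacobian of the head to be close to the projection onto the tangent space.

\paragraph{The role of iteration.} By (iii), one call to the head multiplies the distance to $V$ by $O(\sqrt\Delta)$. The fixed points are exactly right even though the Jacobian is only approximately right. Repeated calls thus remove the normal error entirely.

\section{The manifold is cut out by the expert's equations}\label{sec:laws}

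\begin{definition}
A \emph{law} is a polynomial $P(o,y)$ of degree at most $m$ in $y$, with coefficients in $\Phi$, such that $P(o,a)=0$ almost surely under $\ptr$. Define
\[
V_o=\{y\in\R^D:P(o,y)=0\text{ for every law }P\}.
\]
\end{definition}

The set $V_o$ depends on both the expert and the architecture, and it can have positive dimension when the expert is deterministic. If a network has finite loss almost surely, then each coordinate of $h(o,y,0)-y$ is a law. Such a network fixes all of $V_o$, at every observation $o$, including observations outside the training support.

\begin{assumption}\label{ass:reg}
Almost surely, $V_o$ is a $C^1$ submanifold near $a$. We write $k=k(o,a)$ for its dimension, $T=T(o,a)$ for the orthogonal projection onto its tangent space, and $T^\perp=I-T$.
\end{assumption}

Our bound uses the following quantities, none of which the learner needs to know. The first is the error of regressing the action and the tangent data on the features:
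\begin{equation}\label{eq:eps}
\varepsilon^2=\min_{\hat f,\hat u\in\Phi^D,\ \hat T\in\Phi^{D\times D}}
\E\big[|\hat f(o)-a|^2+\|\hat T(o)-T\|_F^2+|\hat u(o)-Ta|^2\big].
\end{equation}
When $k\equiv0$, this is just the mean squared error of the RCP. Next, for a vector $P=(P_1,\dots,P_D)$ of laws, let
\begin{equation}\label{eq:eta}
\eta^2=\E\|\nabla_yP(o,a)-T^\perp\|_F^2,\qquad
K^2=\E\sum_{2\le|\alpha|\le m}|\partial_y^\alpha P(o,a)|^2 .
\end{equation}
Thus $\eta$ measures how well the features precondition the equations, and $K$ measures their nonlinearity. Finally, let $\beta$ be the infimum of $\Pr[Q(o,a)\ne0]$ over polynomials $Q$ of the same form that are not laws. We show in Lemma~\ref{lem:laws} that $\beta>0$.

\begin{theorem}[Exact adherence of the trained flow]\label{thm:main}
Under Assumption~\ref{ass:reg}, let $\hat h$ be trained on $n$ demonstrations and let $P$ be any vector of laws. Draw a fresh pair $(o,a)$, and run the sampler of $\hat h(o,\cdot,\cdot)$ from $z\sim\mathrm N(0,I)$ or from $z=0$. With probability at least
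\begin{equation}\label{eq:main}
1-C\Big(\ell^4\varepsilon^2+\eta^2+\frac{K^2}{\ell^4}+\frac{p}{\beta n}\Big),
\end{equation}
conclusions (i) and (ii) of Theorem~\ref{thm:cert} hold with $V=V_o$ and $\rho=\max(1,|z|)$. In particular, $y_\infty$ satisfies every law exactly. If $k=0$ almost surely, then $\beta$ can be replaced by $1$, and on this event $y_\infty=a$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For $\varepsilon>0$, the choice $\ell=m\lceil\varepsilon^{-1/4}\rceil$ bounds the failure probability by
\[
C\big((1+K^2)\varepsilon+\eta^2+p/(\beta n)\big).
\]
Conclusion (ii) shows that $V_o$ is the right manifold: on the success event, the output cannot concentrate on a set of lower dimension. When $k>0$, the output is spread along $V_o$ even if the expert is deterministic. The policy then adheres exactly without having learned the expert's distribution. The theorem also promises no gain in mean squared error. Both points agree with the observations in \cite{pan}.

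The expert itself need not be smooth or algebraic.

\begin{corollary}\label{cor:any}
Let $a=f(o)$ for a measurable $f$ on a bounded subset of $\R^d$, and use the features $\Phi_N$. The sets $V_o$ are the same for all large $N$. Suppose that, for large $N$, they satisfy Assumption~\ref{ass:reg} and the $y$-gradients of the laws almost surely span the normal space at $a$. Then for every $\delta>0$ there is an $\ell$ such that, for all large $N$ and then all large $n$, we have $\Pr[y_\infty\in V_o]\ge1-\delta$.
\end{corollary}

\paragraph{Neither noise nor iteration suffices alone.} Let $a$ be uniform on an arc of the unit circle of length $\varepsilon_0\le1$. Suppose that the encoder does not resolve the position on the arc, so that $\Phi$ consists of constants. At the population level, regression outputs $\E a$, which is off the circle. So do the two ablations of \cite{pan}, in which the extra input is independent noise or the model's own previous output. Neither input carries information about $a$, so any number of separately fitted passes still returns $\E a$.

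For the flow with $m=3$, the set $V_o$ is the circle. The vector of laws $P=\frac12(|y|^2-1)y$ gives $\eta=0$ and $K\le C$. Also $\varepsilon\le C\varepsilon_0$ and $\beta=1$. With $\ell=3\lceil\varepsilon_0^{-1/4}\rceil$, the flow lands on the circle with probability at least $1-C(\varepsilon_0+\ell/n)$.

\section{Iteration makes imitation exact}\label{sec:control}

\subsection{Semialgebraic experts need no stability assumption}

A function is \emph{semialgebraic} if its graph is a finite Boolean combination of polynomial equations and inequalities. Examples include saturated and switching polynomial feedback, ReLU networks, and any model predictive controller with polynomial dynamics, costs and constraints and a unique optimizer \cite{bcr}. For such experts, the laws determine the action locally at almost every observation.

Let $\nu$ be the product arcsine distribution on $[-1,1]^d$. Any bounded Lebesgue density on the cube is also bounded relative to $\nu$.

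\begin{theorem}[Exact imitation]\label{thm:semi}
Let $f$ be a semialgebraic map from $[-1,1]^d$ to the unit ball of $\R^D$. There are $m\ge1$ and $b,C_f>0$, depending only on $f$, with the following property. Suppose that $a=f(o)$ and that $o$ has density at most $B$ relative to $\nu$. Train with $\Phi=\Phi_N$, $N\ge1$, and $\ell=m\lceil N^{1/8}\rceil$. Then
\[
\Pr[y_\infty\ne f(o)]\le\chi:=C_f\big(BN^{-b}+N^{d+1}/n\big).
\]
Suppose further that $o$ is the observation at a uniformly random step of a length-$H$ expert rollout, in an arbitrary controlled Markov process. Then the laws of the expert's and the policy's state trajectories differ by at most $H\chi$ in expected total variation.

If the transitions are $\Lambda$-Lipschitz in the action for total variation, then stopping the sampler after $L$ steps of the grid $(2/3)^j$ adds at most $C_fH\Lambda(2/3)^{L/2}$ to this bound.
\end{theorem}

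Thus $p$ and $n$ polynomial in $BH/\delta$ match the expert's success probability to within $\delta$, for every task defined by the state trajectory. The sensitivity $\Lambda$ of the environment affects only the number of inference steps, and only logarithmically.

\subsection{Regression does not share this property}

\begin{proposition}\label{prop:reg}
Let $d=D=1$, and let observations have law $\nu$.
\begin{enumerate}
\item[(a)] Let $o_0,o_1,\dots$ be independent and $f=\sign$. Let an unobserved state evolve by $x_0=0$ and $x_{t+1}=2x_t+a_t-\sign(o_t)$. The task is to keep $|x_t|\le1/2$ for all $t\le H$, which the expert always does. The population least-squares RCP on $\Phi_N$, $N\ge1$, succeeds with probability at most $C\sqrt{N2^{-H}}$.
\item[(b)] Let $\Phi$ be any finite-dimensional feature space. For all but countably many $\lambda\in[2,3]$, no element of $\Phi$ agrees with the expert $1/(\lambda+o)$ with positive probability.
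\end{enumerate}
\end{proposition}

In (a), regression needs $N=\Omega(2^H)$ to succeed with constant probability, while Theorem~\ref{thm:semi} needs $N=\mathrm{poly}(H)$. Part (b) shows that exactness cannot be recovered by a different choice of fixed features. Iteration therefore does enlarge the set of observation-to-action maps that a given model can realize, even for deterministic experts. This is compatible with \cite[Theorem~1]{pan}, which bounds the Lipschitz constant of an ideal flow and says nothing about its precision.

\subsection{Two steps compete with one Newton step}

The minimal iterative policy (MIP) of \cite{pan} regresses and then denoises once. With separate weights for the two passes, and after rescaling the second input, it outputs $G(o,\hat f(o))$. Here $\hat f$ is the population RCP, and $G$ minimizes $\E|G(o,a+\sigma z)-a|^2$ over polynomials of degree at most $m$ in $y$ with coefficients in $\Phi$. The next bound needs no exact laws.

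\begin{proposition}\label{prop:mip}
Let $\varepsilon^2=\E|\hat f(o)-a|^2>0$. Let $P$ be any map in the same class as $G$. Put $r^2=\E|P(o,a)|^2$, and define $\eta,K$ by \eqref{eq:eta} with $T^\perp=I$. If $M\ge1$ and $\sigma=M\varepsilon\le1$, then with probability at least $1-2/M^2$,
\[
|G(o,\hat f(o))-a|\le CM\big(r+M\eta\varepsilon+M^2K\varepsilon^2\big).
\]
\end{proposition}

The three terms are the residual of the equations, the error of the preconditioner, and the quadratic remainder. When the equations are exact and $\eta=O(\varepsilon)$, the second pass squares the error on most observations. The proofs for this section are in Appendix~\ref{app:control}.

\section{Related Work}

\paragraph{Generative control policies.} Our questions come from Pan et al.~\cite{pan}. Zhou et al.~\cite{zhou} give a different, empirical account of the same gap, based on heavy-tailed residuals. Nazerian et al.~\cite{msfm} obtain exact convergence to a known manifold, or to local PCA proxies, by prescribing the normal part of the velocity. They note that a small average loss does not in general force normal contraction. Theorem~\ref{thm:cert} shows that for polynomial heads a small excess loss does.

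\paragraph{Denoising and geometry.} Alain and Bengio~\cite{ab} showed that small-noise denoising acts as reconstruction with a Jacobian penalty, and we use this idea. Permenter and Yuan~\cite{py} analyze samplers under the assumption that the denoiser approximates a projection in relative error. Pidstrigach~\cite{pid} and Li et al.~\cite{lshh} derive support recovery from assumptions on the error in the true score. We derive the contraction from the training objective, for a set that is generally larger than the conditional support. Yeats et al.~\cite{yeats} bound the denoising loss below by the intrinsic dimension of the data. Our inequality $\Delta\ge0$ is an analogue for the fixed set of the model. The main content of Theorem~\ref{thm:cert} is that the excess controls the sampler.

\paragraph{Implicit representations.} Learning the polynomials that vanish on data is an established technique \cite{vca}. Marx et al.~\cite{marx} approximate discontinuous functions by minimizing a polynomial built from moments of the graph, and Florence et al.~\cite{ibc} advocate implicit policies for similar reasons. The advantage of equations over solutions is due to this literature. We show that flow matching exploits it without being designed to.

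\paragraph{Compounding error.} The passage from zero-one error to trajectory error is due to Ross and Bagnell~\cite{rb}. Simchowitz et al.~\cite{spj} show that small zero-one error is unattainable for nonparametric smooth experts, and that errors can then compound exponentially. Zhang et al.~\cite{zhang} avoid this through action chunking or exploratory data, under stability assumptions. Theorem~\ref{thm:semi} uses algebraic structure, which the nonparametric classes of \cite{spj} lack.

\section{Discussion}

We have given a setting in which manifold adherence follows from the flow loss alone. Zero-noise training fixes the expert's equations, training noise makes their solutions attracting, and iteration solves them.

\paragraph{Limitations.} We have not shown that this mechanism dominates in large trained networks. Exactness needs exact laws and training down to zero noise; among our results, only Proposition~\ref{prop:mip} covers approximate laws. Action prediction also matters. The flow baseline in \cite{pan} predicts velocities, and the exact flow of a polynomial velocity field is a diffeomorphism, which cannot concentrate on a lower-dimensional set. Theorem~\ref{thm:main} is useful only when $\varepsilon$ is small, so it does not cover well-separated modes. We have not tracked the dependence on $m$ and $D$, and the exponents in Theorem~\ref{thm:semi} depend on the expert and on $d$.

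\paragraph{Open directions.} Once the laws are identified, the head fixes $V_o$ at every observation. However, we bound the probability of attraction only under $\ptr$, and hence under shifts with bounded density ratio. How far attraction extends beyond the training support remains open, as does a version of Theorem~\ref{thm:cert} for nonpolynomial heads.

\appendix

\section{Analysis of the sampler}\label{app:cert}

Put $\kappa=\ell^{-2}$. Let $T$ be the orthogonal projection onto the tangent space at $a$ of the submanifold in Theorem~\ref{thm:cert}. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken over $s\in[0,1]$. For functions of $(z,s)$ we write $\|g\|^2=\int_0^1\E_z|g(z,s)|^2ds$.

\subsection{Supporting lemmas}

Let $\mathsf P_i$ be the Legendre polynomials, and set
\[
w(s)=\ell^{-2}\sum_{i=0}^{\ell-1}(2i+1)\mathsf P_i(1-2s).
\]
We use the classical bounds $|\mathsf P_i|\le1$ on $[-1,1]$ and $\mathsf P_i(\cos\vartheta)^2\le2/(\pi i\sin\vartheta)$ for $i\ge1$ \cite[Theorem~7.3.3]{szego}. We also use the Markov brothers' inequality, in the form
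\begin{equation}\label{eq:markov}
|\psi(s)-\psi(0)|\le2\ell^2s\,\|\psi\|_\infty\qquad\text{for }\deg\psi\le\ell,\ s\in[0,1].
\end{equation}
Let $J$ be the first index with $s_J\le\kappa/256$. Then $s_J\ge\kappa/384$. Put $\tilde\gamma_j=\gamma_j/(1-\gamma_j)$, so that $\tilde\gamma_j\le\frac32\gamma_j\le\frac12$.

\begin{lemma}\label{lem:poly}
We have $w(0)=1$, $\|w\|_\infty\le1$ and $\|w\|_2=1/\ell$. For every scalar or vector polynomial $\psi$ of degree less than $\ell$,
\[
\int_0^1w\psi=\frac{\psi(0)}{\ell^2},\qquad \|\psi\|_\infty\le\ell\|\psi\|_2,\qquad
\sum_{j<J}\tilde\gamma_j|\psi(s_j)|\le C_0\ell\|\psi\|_2,
\]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
The functions $\sqrt{2i+1}\,\mathsf P_i(1-2s)$ are orthonormal on $[0,1]$, and $\sum_{i<\ell}(2i+1)=\ell^2$. This gives the claims about $w$ and the first identity. By Cauchy--Schwarz,
\[
|\psi(s)|^2\le\|\psi\|_2^2\sum_{i<\ell}(2i+1)\mathsf P_i(1-2s)^2 .
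\]
The sum is at most $\ell^2$, and for $s\le1/2$ it is at most $3\ell s^{-1/2}$.

For the last claim, the indices with $s_j>1/2$ have $\sum\gamma_j\le2$. For the other indices, $\gamma_js_j^{-1/4}\le\int_{s_{j+1}}^{s_j}s^{-5/4}ds$. These integrals sum to at most $4s_J^{-1/4}\le18\sqrt\ell$.
\end{proof}

Since $h(a,0)=a$, the residual $g(z,s)=(h(I_s,s)-a)/s$ is a polynomial. It has degree at most $m$ in $z$ and less than $\ell$ in $s$, and $\cL(h,a)=\|g\|^2$.

\begin{lemma}[Loss identity]\label{lem:pyth}
$\Delta=\ell^2\|g-w(s)Tz\|^2$.
\end{lemma}

\begin{proof}
Let $W=\nabla_yh(a,0)$. Differentiating $h(y,0)=y$ along the submanifold gives $WT=T$. Also $g(z,0)=W(z-a)+\partial_sh(a,0)$. By Lemma~\ref{lem:poly},
\[
\langle g,wTz\rangle=\kappa\,\E\langle g(z,0),Tz\rangle=\kappa\tr(WT)=\kappa k=\|wTz\|^2 .
\]
Expanding the square gives the identity.
\end{proof}

Define $e(x,s)=h(a+x,s)-a-w(s)T(x+sa)$, and expand it as $\sum_{|\alpha|\le m}c_\alpha(s)x^\alpha$. Then $e(0,0)=0$. Substituting $x=s(z-a)$ gives
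\begin{equation}\label{eq:resid}
g(z,s)=w(s)Tz+\sum_{|\alpha|\le m}\psi_\alpha(s)(z-a)^\alpha,\qquad \psi_\alpha=s^{|\alpha|-1}c_\alpha ,
\end{equation}
where each $\psi_\alpha$ is a polynomial of degree less than $\ell$.

\begin{lemma}\label{lem:coef}
We have $\|\psi_\alpha\|_\infty\le\ell\|\psi_\alpha\|_2\le C\sqrt\Delta$. For $R\ge1$, $|x|\le2R\kappa$ and $s\in[0,1]$,
\[
\|\nabla_xe(x,s)\|_{\mathrm{op}}\le\theta,\qquad |e(x,s)-e(x,0)|\le\theta s,\qquad\text{where }\theta=C\sqrt\Delta\,R^m .
\]
\end{lemma}

\begin{proof}
For polynomials of degree at most $m$ in $z$, the Gaussian $L^2$ norm controls the coefficients in the basis $(z-a)^\alpha$, uniformly over $|a|\le1$. Apply this at each $s$, integrate, and use Lemmas~\ref{lem:pyth} and~\ref{lem:poly}. This gives the first claim.

By \eqref{eq:markov}, dividing a polynomial that vanishes at $0$ by $s$ multiplies its sup norm by at most $2\ell^2$. Hence $\|c_\alpha\|_\infty\le C\sqrt\Delta\,\kappa^{1-|\alpha|}$ for $|\alpha|\ge1$. One more use of \eqref{eq:markov} gives $|c_\alpha(s)-c_\alpha(0)|\le C\sqrt\Delta\,\kappa^{-|\alpha|}s$. This last bound also holds for $\alpha=0$, because $c_0=s\psi_0$. Sum over $\alpha$.
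\end{proof}

From now on, $R=2\exp(C_0)\rho$. We choose the constant $c$ in Theorem~\ref{thm:cert} so small that $\theta$, and each other quantity of the form $C\sqrt\Delta R^m$ below, is at most $1/8$. Let
\[
\Omega=\{x:|Tx|\le R\kappa,\ |T^\perp x|\le R\kappa\}.
\]

\begin{lemma}[The fixed set is a graph]\label{lem:graph}
There is an analytic, $2\theta$-Lipschitz map $\varphi$ from the ball of radius $R\kappa$ in $\operatorname{range}T$ to $\operatorname{range}T^\perp$, with $\varphi(0)=0$, whose graph is $(V-a)\cap\Omega$. For $x\in\Omega$, put $u=Tx$ and $q=T^\perp x-\varphi(u)$. Then
\begin{equation}\label{eq:normal}
h(a+x,0)=a+x-q+E,\qquad E:=e(x,0)-e(x-q,0),\qquad |E|\le\theta|q| .
\end{equation}
\end{lemma}

\begin{proof}
Let $F(x)=h(a+x,0)-a-x=-T^\perp x+e(x,0)$. For fixed $u$, the map $x'\mapsto T^\perp e(u+x',0)$ is a $\theta$-contraction of the normal ball of radius $R\kappa$ into itself. Call its fixed point $\varphi(u)$. Then $\varphi(0)=0$, the map $\varphi$ is $\theta/(1-\theta)$-Lipschitz, and it is analytic by the implicit function theorem. Its graph $\Gamma$ is the zero set of $T^\perp F$ in $\Omega$. So $\Gamma$ contains $(V-a)\cap\Omega$.

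The projection $T$ maps the given submanifold, translated by $-a$, onto a set containing a neighborhood of $0$ in $\operatorname{range}T$. Thus, for any polynomial $Q$ vanishing on $V$, the analytic function $Q(a+u+\varphi(u))$ vanishes near $u=0$. It therefore vanishes on the whole ball. Since $V$ is algebraic, $a+\Gamma\subset V$.

In particular $F=0$ on $\Gamma$. As $x-q\in\Gamma$, we have $F(x)=F(x)-F(x-q)=-q+E$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cert}}

Lemma~\ref{lem:pyth} gives $\Delta\ge0$.

\paragraph{Part (i), large noise.} Write $y_j=(1-s_j)a+s_j\zeta_j$. Then \eqref{eq:euler} becomes
\begin{equation}\label{eq:zeta}
\zeta_0=z,\qquad \zeta_{j+1}=\zeta_j+\tilde\gamma_j\,g(\zeta_j,s_j).
\end{equation}
Lemmas~\ref{lem:poly} and~\ref{lem:coef} give $\sum_{j<J}\tilde\gamma_j|w(s_j)|\le C_0$ and $\sum_{j<J}\tilde\gamma_j|\psi_\alpha(s_j)|\le C\sqrt\Delta$. Suppose that $j<J$ and $|\zeta_i|\le R$ for all $i\le j$. By \eqref{eq:resid} and the discrete Gr\"onwall inequality,
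\[
|\zeta_{j+1}|\le\exp(C_0)\big(\rho+C\sqrt\Delta R^m\big)\le R .
\]
So $x_j:=y_j-a=s_j(\zeta_j-a)$ satisfies $|x_j|\le2Rs_j$ for $j\le J$. In particular $|x_J|\le R\kappa/128$.

\paragraph{Part (i), small noise.} While $x_j\in\Omega$, equation \eqref{eq:normal} gives
\[
x_{j+1}=x_j+\gamma_j(-q_j+E_j+\xi_j),\qquad \xi_j=h(a+x_j,s_j)-h(a+x_j,0).
\]
By \eqref{eq:markov} and Lemma~\ref{lem:coef}, $|\xi_j|\le2\ell^2s_jR\kappa+s_j+\theta s_j\le4Rs_j$. In the coordinates $(u,q)$,
\begin{equation}\label{eq:uq}
\begin{aligned}
u_{j+1}&=u_j+\gamma_jT(E_j+\xi_j),\\
q_{j+1}&=(1-\gamma_j)q_j+\gamma_jT^\perp(E_j+\xi_j)-\big(\varphi(u_{j+1})-\varphi(u_j)\big).
\end{aligned}
\end{equation}
Let $A=R\kappa/(4\sqrt{s_J})$, so that $64R\sqrt{s_J}\le A\le5R$. We claim that for all $j\ge J$,
\begin{equation}\label{eq:inv}
|u_j|\le R\kappa/4,\qquad |q_j|\le A\sqrt{s_j}.
\end{equation}
These bounds imply $x_j\in\Omega$, and they hold at $j=J$. Assume them up to $j$. Note that
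\[
\sum_{i\ge j}\gamma_is_i=s_j,\qquad\sum_{i\ge j}\gamma_i\sqrt{s_i}\le2\sqrt{s_j}.
\]
Summing the first line of \eqref{eq:uq} from $J$ to $j$ gives
\[
|u_{j+1}|\le R\kappa/128+2\theta A\sqrt{s_J}+4Rs_J\le R\kappa/4 .
\]
The second line then gives
\begin{align*}
|q_{j+1}|&\le(1-\gamma_j)|q_j|+\gamma_j(1+2\theta)(\theta|q_j|+4Rs_j)\\
&\le(1-\tfrac34\gamma_j)|q_j|+8R\gamma_js_j
\le(1-\tfrac58\gamma_j)A\sqrt{s_j}\le A\sqrt{s_{j+1}} .
\end{align*}
The last step uses $\gamma_j\le1/3$. This proves \eqref{eq:inv}.

It follows that $|x_{j+1}-x_j|\le CR\gamma_j\sqrt{s_j}$ for $j\ge J$. So $x_j$ converges, with $|x_j-x_\infty|\le CR\sqrt{s_j}$. For $j<J$ the same bound follows from $|x_j|\le2Rs_j$ and $|x_\infty|\le2R\kappa\le512Rs_j$. The limit lies in $\Omega$ and has $q=0$, so $y_\infty\in V$ by Lemma~\ref{lem:graph}. If $k=0$, the graph is $\{0\}$ and $y_\infty=a$.

\paragraph{Part (ii).} Every step has an invertible Jacobian along these trajectories. For $j<J$, the Jacobian of \eqref{eq:zeta} differs from $I$ by at most $\frac12\cdot\frac98$ in norm. For $j\ge J$, the Jacobian is $(1-\gamma_j)I+\gamma_j(wT+\nabla_xe)$, and $\frac98\gamma_j<1-\gamma_j$. So for each $L\ge J$, the map $z\mapsto(u_L,q_L)$ is a local diffeomorphism and pulls null sets back to null sets. We may assume that $Z$ is Borel. It suffices to show that, for one $L$, the reachable pairs $(u_L,q_L)$ whose limit lies in $Z$ form a null set.

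Here $C'$ denotes constants that may depend on $h$, $\ell$ and $\rho$, but not on $j$, $L$ or $z$. On the region $|u|,|q|\le R\kappa/4$, the function $E$ is $\theta$-Lipschitz in $q$ and $C'|q|$-Lipschitz in $u$. The function $\xi_j$ is $C's_j$-Lipschitz, and $\varphi$ has bounded second derivatives. Compare two trajectories, write $\delta$ for their difference, and put $d_j=|\delta u_j|+|\delta q_j|$. By \eqref{eq:inv},
\[
|E_j+\xi_j|\le C'\sqrt{s_j},\qquad |\delta(E_j+\xi_j)|\le\theta|\delta q_j|+C'\sqrt{s_j}\,d_j .
\]
The difference of the $\varphi$ terms in \eqref{eq:uq} is therefore at most $2\theta\gamma_j|\delta(E_j+\xi_j)|+C'\gamma_j\sqrt{s_j}\,d_j$. Hence
\begin{align*}
|\delta u_{j+1}-\delta u_j|&\le\gamma_j|\delta q_j|+C'\gamma_j\sqrt{s_j}\,d_j,\\
|\delta q_{j+1}|&\le(1-\tfrac34\gamma_j)|\delta q_j|+C'\gamma_j\sqrt{s_j}\,d_j .
\end{align*}
Suppose $\delta q_L=0$, and let $d^*=\sup_{j\ge L}d_j$, which is finite. Summing the second inequality bounds both $|\delta q_j|$ and $\sum_{i\ge L}\gamma_i|\delta q_i|$ by $C'\sqrt{s_L}\,d^*$. Summing the first then gives
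\[
|\delta u_j-\delta u_L|+|\delta q_j|\le C'\sqrt{s_L}\,d^*\qquad(j\ge L).
\]
Choose $L$ with $C'\sqrt{s_L}\le1/4$. Then $d^*\le\frac43|\delta u_L|$, and so $|\delta y_\infty|\ge|\delta u_\infty|\ge\frac23|\delta u_L|$.

Thus, on each slice where $q_L$ is constant, $u_L$ is a Lipschitz function of $y_\infty$. Lipschitz maps preserve sets of $k$-dimensional Hausdorff measure zero. So each slice of the set in question is null, and Fubini's theorem gives (ii).

\paragraph{Part (iii).} Take $\rho=1$, so that $\theta\le C\sqrt\Delta$. For $x=y-a$, equation \eqref{eq:normal} gives $\dist(h(y,0),V)\le\theta|q|$. A point of $V$ nearest to $y$ lies within $\kappa$ of $a$, so it lies on the graph. The map $x\mapsto q$ is $2$-Lipschitz and vanishes on the graph. Hence $|q|\le2\dist(y,V)$.

\paragraph{The probability bound.} Take $\rho=\max(1,|z|)$. By Markov's inequality,
\begin{equation}\label{eq:tail}
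\Pr[\Delta>c\rho^{-2m}]\le C\min(1,\Delta).
\end{equation}
The same bound holds for $z=0$. \qed

\section{Analysis of least-squares training}\label{app:main}

Let $\cS$ be the affine space of networks for which each coordinate of $h(o,y,0)-y$ is a law. For $h\in\cS$, Theorem~\ref{thm:cert} applies almost surely with $V=V_o$. We write $\Delta(h)$ for the resulting excess at $(o,a)$.

\subsection{Supporting lemmas}

\begin{lemma}[A comparator]\label{lem:comp}
There is $\bar h\in\cS$ with $\E\Delta(\bar h)\le C(\ell^4\varepsilon^2+\eta^2+K^2/\ell^4)$.
\end{lemma}

\begin{proof}
Let $j=\lfloor(\ell-m)/2\rfloor+1$, so that $j\ge\ell/(2m)$. Define the Jackson kernel $v$ by
\[
v(\sin^2\vartheta)=\Big(\frac{\sin j\vartheta}{j\sin\vartheta}\Big)^4 .
\]
It is a polynomial of degree $2(j-1)\le\ell-m$, with $v(0)=1$ and $0\le v(s)\le\min\{1,(j^2s)^{-2}\}$. Therefore $\int_0^1v^2\le C\ell^{-2}$ and $\int_0^1s^2v^2\le C\ell^{-6}$.

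With the minimizers from \eqref{eq:eps}, set
\[
\bar h=\hat f+w(s)\big(\hat Ty-(1-s)\hat u\big)+v(s)\big(y-P(o,y)-\hat f-\hat Ty+\hat u\big).
\]
This is a network. It equals $y-P$ at $s=0$, so it lies in $\cS$. Rearranging,
\begin{align*}
\bar h-a-wT\big(y-(1-s)a\big)={}&v\,\big(T^\perp(y-a)-P(o,y)\big)\\
&+(1-v)(\hat f-a)+(w-v)(\hat T-T)y+\big(v-(1-s)w\big)(\hat u-Ta).
\end{align*}
By Lemma~\ref{lem:pyth}, $\Delta(\bar h)$ is $\ell^2$ times the squared norm of this expression, evaluated at $y=I_s$ and divided by $s$.

For the first line, use $P(o,a)=0$ and $I_s-a=s(z-a)$, and expand $P$ about $a$. Its expected contribution is at most
\[
C\ell^2\Big(\eta^2\int_0^1v^2+K^2\int_0^1s^2v^2\Big)\le C(\eta^2+K^2/\ell^4).
\]
In the second line, each of the three scalar factors has degree at most $\ell$, vanishes at $0$, and is bounded by $2$. By \eqref{eq:markov} it is at most $\min(2,4\ell^2s)$ in absolute value. Since $\int_0^1\min(2/s,4\ell^2)^2ds\le16\ell^2$, the expected contribution of this line is at most $C\ell^4\varepsilon^2$.
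\end{proof}

\begin{lemma}[The sample identifies the laws]\label{lem:laws}
We have $\beta>0$. With probability at least $1-p/(\beta n)$, the networks with finite loss on $n$ demonstrations are exactly those in $\cS$.
\end{lemma}

\begin{proof}
The function $Q\mapsto\Pr[Q(o,a)\ne0]$ is lower semicontinuous by Fatou's lemma. It is unchanged by nonzero scaling and by adding a law. It is positive on the unit sphere of a complement of the space of laws, so its minimum there, which is $\beta$, is positive.

Among polynomials of degree at most $m$ in $y$ with coefficients in $\Phi$, consider those vanishing on the demonstrations drawn so far. They form a space of dimension at most $p$, which almost surely contains the laws. While it is strictly larger, each new draw lowers its dimension with probability at least $\beta$. So the expected number of draws until equality is at most $p/\beta$. Apply Markov's inequality.
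\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use the classical leave-one-out identity for least squares. Treat the fresh pair as demonstration $n+1$. Let $\cS'$ be the affine space of networks with finite loss on all $n+1$ pairs. It contains $\cS$ almost surely.

Let $\cE$ be the event $\cS'=\cS$, which fails with probability at most $p/(\beta n)$ by Lemma~\ref{lem:laws}. If $k\equiv0$, let $\cE$ instead be the sure event, and use $V=\{a_i\}$ at pair $i$. In both cases, on $\cE$, Theorem~\ref{thm:cert} and Lemma~\ref{lem:pyth} apply to every $h\in\cS'$ at every pair. Write $g_i(h)$ and $\Delta_i(h)\ge0$ for the residual and the excess at pair $i$.

Let $h^+$ minimize the loss on all $n+1$ pairs, and let $h^{(i)}$ be any minimizer with pair $i$ removed. Then
\begin{equation}\label{eq:erm}
\sum_i\Delta_i(h^+)\le\sum_i\Delta_i(\bar h).
\end{equation}
Call $i$ \emph{essential} if removing pair $i$ enlarges $\cS'$. Each essential index has a direction in parameter space that violates its own constraint and no other. These directions are linearly independent, so at most $p$ indices are essential. For every other index, $h^{(i)}\in\cS'$.

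The map $h\mapsto g(h)=(g_1(h),\dots,g_{n+1}(h))$ is affine on $\cS'$, with values in a direct sum of $L^2$ spaces. Let $\Pi$ be the orthogonal projection onto the direction space of its image. Let $\Pi_{ii}$ be the $i$th diagonal block, and put $\lambda_i=\tr\Pi_{ii}$. Then $\|\Pi_{ii}\|_{\mathrm{op}}\le\lambda_i$ and $\sum_i\lambda_i\le p$.

Fix an index $i$ that is not essential. The normal equations say that $\Pi$ annihilates $g(h^+)$, and that it annihilates $g(h^{(i)})$ with its $i$th block set to zero. Also $\Pi$ fixes $g(h^{(i)})-g(h^+)$. Taking the $i$th block gives
\[
g_i(h^{(i)})-g_i(h^+)=\Pi_{ii}\,g_i(h^{(i)}).
\]
If $\lambda_i\le1/2$, the left side therefore has norm at most $2\lambda_i\|g_i(h^+)\|$. Since $\ell^2\|g_i(h^+)\|^2\le D+\Delta_i(h^+)$, Lemma~\ref{lem:pyth} gives
\[
\Delta_i(h^{(i)})\le2\Delta_i(h^+)+8\lambda_i^2\big(D+\Delta_i(h^+)\big)\le4\Delta_i(h^+)+4D\lambda_i .
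\]
If $\lambda_i>1/2$, the last expression exceeds $1$. So it bounds $\min\{1,\Delta_i(h^{(i)})\}$ in both cases.

Now take $i=n+1$ and $h^{(i)}=\hat h$. By exchangeability, this index is essential with probability at most $p/n$. By exchangeability and \eqref{eq:erm},
\[
\E\big[\min\{1,\Delta_{n+1}(\hat h)\};\ \cE,\ n+1\text{ not essential}\big]\le4\E\Delta(\bar h)+4Dp/n .
\]
Lemma~\ref{lem:comp} and \eqref{eq:tail} now show that the hypotheses of Theorem~\ref{thm:cert} hold with probability at least \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:any}}

The laws, taken over all $N$, form a submodule of a free $\R[o]$-module of finite rank. By the Hilbert basis theorem it has a finite list $G$ of generators. These define $V_o$ for all large $N$, and their $y$-gradients at $(o,a)$ almost surely span those of all laws.

By the spanning assumption, $T^\perp=Q(o)\nabla_yG(o,f(o))$ for a measurable matrix function $Q$. The gradient is bounded, and polynomials are dense in $L^2$ of any compactly supported measure. Truncating $Q$ and then approximating it gives a polynomial matrix $\tilde Q$ for which $P=\tilde QG$ has $\eta$ as small as we wish.

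Fix this $P$, and then fix $\ell$ so that $K^2/\ell^4$ is small. Since $a$, $T$ and $Ta$ are bounded functions of $o$, we have $\varepsilon\to0$ as $N\to\infty$. For each large $N$, take $n$ large and apply Theorem~\ref{thm:main}. \qed

\section{Proofs for Section~\ref{sec:control}}\label{app:control}

\subsection{Proof of Theorem~\ref{thm:semi}}

Constants in this proof depend on $f$. We use three standard facts.
\begin{enumerate}
\item[(F1)] The graph of a real semialgebraic function lies in the zero set of a nonzero polynomial \cite[Chapter~2]{bcr}.
\item[(F2)] In a semialgebraic family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals on which the function is monotone \cite[Chapter~3]{vdd}.
\item[(F3)] For a nonzero polynomial $S$, the set $\{o\in[-1,1]^d:|S(o)|\le\tau\}$ has volume at most $C\tau^{b_0}$ for some $b_0>0$ \cite{cw}.
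\end{enumerate}
The density of $\nu$ lies in $L^{3/2}$. So by H\"older's inequality, (F3) also holds for $\nu$, with a smaller exponent.

\paragraph{The laws isolate the action.} By (F1), for each coordinate $i$ there is a nonzero polynomial $G_i(o,y_i)$ vanishing on the graph of $f_i$. Take it square-free. It has positive degree in $y_i$, and we let $m$ be the largest of these degrees. We may assume that $N$ is at least twice the degree of every $G_i$, since otherwise the claim is trivial for large $C_f$.

By Gauss's lemma, $G_i$ and $\partial_{y_i}G_i$ are coprime in $\R(o)[y_i]$. Clearing denominators in B\'ezout's identity gives polynomials $U_i,U_i'$ with
\[
U_iG_i+U_i'\,\partial_{y_i}G_i=S_i(o)\not\equiv0 .
\]
Put $\omega_i(o)=\partial_{y_i}G_i(o,f_i(o))$. This function is bounded, and $|S_i|\le C|\omega_i|$. By (F3), $\nu(|\omega_i|\le\tau)\le C\tau^{b_0}$ for some $b_0>0$. In particular, almost surely every $\omega_i$ is nonzero. Then $f(o)$ is an isolated point of $V_o$, so Assumption~\ref{ass:reg} holds with $k\equiv0$.

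\paragraph{Approximation.} Suppose that $|\psi|\le M$ and that $\psi$ has at most $C$ monotone pieces on each axis-parallel line. Substitute $o_j=\cos\vartheta_j$, under which $\nu$ corresponds to the uniform measure. The resulting function is even in each $\vartheta_j$, and has variation at most $CM$ along each coordinate circle. So its $r$th Fourier coefficient in each variable is at most $CM/|r|$. By Parseval's identity, its $L^2(\nu)$ projection onto $\Phi_{\lfloor N/2\rfloor}$ has squared error at most $CM^2/N$, and norm at most $M$.

By (F2), this applies to each $f_i$. It also applies to $\mathbf 1\{|\omega_i|>\tau\}/\omega_i$, with $M=1/\tau$ and constants independent of $\tau$. Let $Q_i$ be the projection of the latter function. Then $P_i=Q_iG_i$ is a law, and $\nabla_yP(o,a)=\operatorname{diag}(Q_i\omega_i)$. Therefore
\[
\varepsilon^2\le\frac{CB}{N},\qquad \eta^2\le CB\Big(\tau^{b_0}+\frac1{\tau^2N}\Big),\qquad K^2\le\frac{CB}{\tau^2},\qquad p\le CN^{d+1}.
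\]
Take $\tau=N^{-1/8}$. Theorem~\ref{thm:main} now bounds the failure probability by $\chi$, with $b=\min(b_0/8,1/4)$.

\paragraph{Closed loop.} Couple the two state trajectories until they first differ, as in \cite{rb}. Their total variation distance is at most the sum, over $t$, of the expected distance between the two next-state laws at the expert's state at time $t$. On the event of Theorem~\ref{thm:main} the two actions are equal, so this sum has expectation at most $H\chi$.

After $L$ steps, the actions on that event differ by at most $C\max(1,|z|)\sqrt{s_L}$. This adds at most $C\Lambda(2/3)^{L/2}$ per time step. \qed

\subsection{Proof of Proposition~\ref{prop:reg}}

(a) Write $o=\sin\vartheta$ with $\vartheta$ uniform on $[-\pi/2,\pi/2]$, and let $M=\lceil N/2\rceil$. The RCP is the Fourier partial sum of the square wave:
\[
S(\vartheta)=\frac4\pi\sum_{i=0}^{M-1}\frac{\sin((2i+1)\vartheta)}{2i+1},\qquad
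S'(\vartheta)=\frac2\pi\,\frac{\sin2M\vartheta}{\sin\vartheta}.
\]
The zeros of $\sin2M\vartheta$ cut the domain into $2M$ intervals. On each, $S$ is monotone and $|S'|\ge\frac2\pi|\sin2M\vartheta|$. So over any subinterval of length $\lambda$, the value of $S$ changes by at least $cM\lambda^2$. Hence $S$ lies in a given interval of length $\delta$ with probability at most $C\sqrt{M\delta}$.

Now $x_H=\sum_{t<H}2^{H-1-t}(a_t-\sign o_t)$. Condition on $o_1,\dots,o_{H-1}$. Success then requires $S(\vartheta_0)$ to lie in one of two intervals of length $2^{1-H}$, one for each sign of $o_0$. This proves (a).

(b) Suppose not. Then for some $\delta>0$, infinitely many values of $\lambda$ have an agreement set of probability at least $\delta$. Take more than $(\dim\Phi)/\delta$ of them. By averaging, some $\dim\Phi+1$ of their agreement sets have a common intersection of positive probability. On this intersection the corresponding functions $1/(\lambda+o)$ are linearly dependent. But they have distinct poles, so a nontrivial linear combination of them has only finitely many zeros. This is a contradiction. \qed

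\subsection{Proof of Proposition~\ref{prop:mip}}

Compare $G$ with $y-P(o,y)$, and expand $P$ about $a$. Since $\sigma\le1$,
\[
\E|G(o,a+\sigma z)-a|^2\le C(r^2+\sigma^2\eta^2+\sigma^4K^2).
\]
By Markov's inequality, with probability at least $1-2/M^2$ over $(o,a)$, both
\[
|\hat f(o)-a|\le\sigma\qquad\text{and}\qquad
\big(\E_z|G(o,a+\sigma z)-a|^2\big)^{1/2}\le CM(r+\sigma\eta+\sigma^2K)
\]
hold. The map $z\mapsto G(o,a+\sigma z)-a$ is a polynomial of degree at most $m$. So its supremum on the unit ball is at most $C$ times its Gaussian $L^2$ norm. Evaluate it at $z=(\hat f(o)-a)/\sigma$. \qed

\end{document}
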